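# A Sharp Threshold for the Stopping Tolerance in Fixed-Accuracy Block Bidiagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm randUBV approximates a matrix to within a tolerance $\tau$ by running block Lanczos bidiagonalization until the error falls below $c\tau$ and then truncating the result. We ask which ratios $c$ make the truncated rank optimal. When the singular values are log-convex, as with power-law or geometric decay, we show that there is an explicit critical ratio. Below it, the computed rank exceeds the optimal rank by at most one with high probability. Above it, the excess grows with the rank. Every $c<1/\sqrt2$ works throughout the class, and this constant cannot be increased. For $\sigma_j=1/j$ the critical ratio tends to $\sqrt\pi/2\approx0.886$. The results hold in exact arithmetic, provided that the optimal rank $r$ exceeds the block size, and $\sigma_r$ exceeds the smallest singular value, by a polylogarithmic factor.

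## 1. Introduction

This paper concerns the rank returned by algorithms for the *fixed-accuracy* problem. Given $\mathbf A\in\mathbb R^{m\times n}$ with $m\ge n$ and a tolerance $0<\tau<\|\mathbf A\|_F$, the task is to find a matrix of the smallest possible rank $r$ whose Frobenius distance from $\mathbf A$ is less than $\tau$.

The algorithms `randQB_EI` of Yu, Gu, and Li [17] and `randUBV` of Hallman [6] work in two stages. They enlarge a factorization until a cheap error indicator drops below a stopping tolerance $\tau_{\rm stop}\le\tau$, and then truncate its SVD as far as $\tau$ allows. This guarantees the error, but it does not guarantee that the resulting rank $\hat r$ is close to $r$. Near-optimal ranks have been reported experimentally, also for the more recent pruning method of Smith, Do, and Chen [16].

Hallman observed that `randUBV` responds strongly to a small change in the ratio
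$$c=\tau_{\rm stop}/\tau .$$
On an image with $r=388$, the choice $c=1$ gave $\hat r=439$ and the choice $c=0.9$ gave $\hat r=392$. He asked for guidance on the number of extra iterations. That number depends on the unknown spectrum, whereas the user controls $c$ directly. We therefore ask: *is there a fixed ratio that yields the optimal rank, and if so, how large can it be?*

Existing convergence results do not settle this. The analyses of block Krylov iteration for large blocks [14], single vectors [13], and all block sizes [3, 10] give sufficient iteration counts up to constant or logarithmic factors. Jia [8] bounds the spectral norm error of single-vector bidiagonalization under polynomial and geometric decay. Our question depends on the order of two events, namely the convergence of the $r$-th singular vector and the moment at which the indicator crosses $\tau_{\rm stop}$. To compare them we need exact leading constants, including a sharp *lower* bound on the error.

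The closest earlier work is that of Kuijlaars [11], refined and extended in [1]. It uses Rakhmanov's constrained equilibrium problem [15] to determine which eigenvalues the single-vector Lanczos method finds, in a limit where the number of steps is proportional to $n$. Hanke [7] studies superlinear convergence for eigenvalues that accumulate at zero. We use the same equilibrium problem as Kuijlaars, but apply it to the error indicator of a block method on a finite matrix.

### 1.1. Contributions

We call the singular values *log-convex* if $\sigma_1>\dots>\sigma_n>0$ and $\sigma_{j+1}/\sigma_j$ is nondecreasing. The spectra $1/j^2$, $1/j$, and $e^{-j/20}$ tested in [6] all have this property.

Our main result, Theorem 5.1, identifies a critical ratio $c_*$ for every such spectrum. Under the size condition (5.1), the following hold with high probability.

- For $c$ below $c_*$ we have $\hat r\le r+1$. For $c$ above $c_*$ the excess $\hat r-r$ is at least a constant multiple of $\tau^2/\sigma_r^2$, which is at least $r$ divided by a logarithmic factor.
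- The critical ratio does not depend on the block size. Up to a vanishing term it is at least $1/\sqrt2$, and geometric decay shows that this bound is sharp.
- For $\sigma_j=j^{-\alpha}$ it satisfies $c_*^2\to\frac12\int_0^1(1-x^{2\alpha})^{-1/2}dx$.

Our secondary result, Theorem 4.3, gives the value of the error indicator up to a small relative error. We also show that no fixed ratio gives the optimal rank for subspace iteration on power-law spectra, or for `randUBV` on arbitrary spectra.

### 1.2. Outline

Section 2 reviews the algorithm, and section 3 defines the critical ratio. In section 4 we determine the state of the process after a given number of iterations, from which the main theorem follows in section 5. Section 6 contains examples, and section 7 concludes.

### 1.3. Notation

We write $\lambda_j=\sigma_j^2$ and $T_i=\sum_{j>i}\lambda_j$, so that $T_r<\tau^2\le T_{r-1}$. The block size is $b$, the number of iterations is $q$, and $k=qb$. Since the starting block is Gaussian, we may take $\mathbf A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, and we set $\mathbf M=\mathbf A^2$. In sections 3–5 we scale so that $\|\mathbf A\|_F=1$, and the constants in $O(\cdot)$ are absolute.

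## 2. Background

### 2.1. Block Lanczos bidiagonalization

We assume exact arithmetic, with deflation of exactly dependent columns only. Let $\mathbf G\in\mathbb R^{n\times b}$ be the standard Gaussian starting block, with rows $\mathbf g_j^T$. After $q$ iterations, `randUBV` holds a factorization $\mathbf{UBV}^T=\mathbf{PA}$, where $\mathbf P=\mathbf{UU}^T$ is an orthogonal projector whose range grows with $q$ [6, §2.2]. If the matrix
$$\mathbf Y=[\mathbf{AG},\ \mathbf{MAG},\ \dots,\ \mathbf M^{q-1}\mathbf{AG}]$$
has full column rank, then $\mathbf P$ projects onto its range. With $h_j=1-\mathbf P(j,j)$, the error indicator is
$$E_q=\|\mathbf A\|_F^2-\|\mathbf B\|_F^2=\sum_j\lambda_jh_j .$$
The algorithm stops at the first $q$ with $E_q<c^2\tau^2$. In the analysis we let the process run on, so that one draw of $\mathbf G$ serves for all $c$.

Let $\mathbf Y_S$ consist of the rows of $\mathbf Y$ in a set $S$ of size $k$. The Cauchy–Binet formula gives
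$$\det(\mathbf Y^T\mathbf Y)=\sum_S\det(\mathbf Y_S)^2,\qquad \mathbf P(j,j)=\sum_{S\ni j}\frac{\det(\mathbf Y_S)^2}{\det(\mathbf Y^T\mathbf Y)}.\tag{2.1}$$
Laplace expansion gives
$$\det\mathbf Y_S=\Big(\prod_{j\in S}\sigma_j\Big)\sum_{(S_1,\dots,S_b)}\pm\prod_{l=1}^b\Big(V(S_l)\prod_{j\in S_l}\mathbf G(j,l)\Big).\tag{2.2}$$
The sum is over ordered partitions of $S$ into sets of size $q$, and $V(S_l)$ is the Vandermonde determinant of $\{\lambda_j:j\in S_l\}$. Kressner and Shao [10, §3.1] also use this expansion, together with the cyclic partition that appears below.

### 2.2. Truncation

Let $T_i(\mathbf P)$ be the squared Frobenius distance from $\mathbf A$ to the rank-$i$ truncated SVD of $\mathbf{PA}$. The returned rank $\hat r$ is the smallest $i$ with $T_i(\mathbf P)<\tau^2$.

**Lemma 2.1.** *The quantity $T_i(\mathbf P)$ does not increase when the range of $\mathbf P$ grows. Moreover $T_{i+d}(\mathbf P)\ge T_i(\mathbf P)-d\lambda_i$ for $d\ge0$, and*
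$$\sum_{j\le i}(\lambda_j-\lambda_i)h_j\ \le\ T_i(\mathbf P)-T_i\ \le\ \sum_{j\le i}\lambda_jh_j .$$

*Proof.* The difference $\|\mathbf A\|_F^2-T_i(\mathbf P)$ is the sum of the $i$ largest squared singular values of $\mathbf{PA}$. It equals the maximum of $\operatorname{tr}(\boldsymbol\Pi\mathbf M)$ over orthogonal projectors $\boldsymbol\Pi\preceq\mathbf P$ of rank at most $i$. Together with $\sigma_j(\mathbf{PA})\le\sigma_j$, this gives the first two claims.

The sum is at least the squared norm of the first $i$ columns of $\mathbf{PA}$, which gives the upper bound. The lower bound follows from
$$\operatorname{tr}(\boldsymbol\Pi\mathbf M)\le i\lambda_i+\sum_{j\le i}(\lambda_j-\lambda_i)\mathbf P(j,j).\qquad\square$$

## 3. The critical ratio

Assume from now on that the singular values are log-convex. For $1\le j<n$ set
$$\Delta_j=\log(\lambda_j/\lambda_{j+1}),\qquad \nu_j=1/\Delta_j-1/\Delta_{j-1},$$
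with $1/\Delta_0=0$. Log-convexity says that every $\nu_j$ is nonnegative. It also implies that the gaps $\lambda_j-\lambda_{j+1}$ are nonincreasing.

**Definition 3.1.** For $\rho\ge2\lambda_n$, let $s_j=\sqrt{(1-\rho/\lambda_j)_+}$ and
$$\mathcal T(\rho)=\sum_{j<n}\nu_j\big(\min(\lambda_j,\rho)-\lambda_n\big),\qquad 
\mathcal E(\rho)=\sum_{j<n}\nu_j\Big(\frac{\min(\lambda_j,\rho)}{1+s_j}-\lambda_n\Big).$$
When $\lambda_r\ge2\lambda_n$, the *critical ratio* is $c_*=\sqrt{\mathcal E(\lambda_r)/\mathcal T(\lambda_r)}$.

We will see that $\mathcal T(\rho)$ approximates the sum of the $\lambda_j$ below $\rho$, while $\mathcal E(\rho)$ approximates the indicator at the time when those above $\rho$ have just converged. Since $0\le s_j<1$, a termwise comparison gives
$$\tfrac12-\lambda_n/\lambda_r\le c_*^2\le1.\tag{3.1}$$

To relate these sums to the Lanczos process, define
$$D(x)=\sum_{j<n:\ \lambda_j>x}\nu_j,\qquad d\xi(x)=\frac{D(x)}x\,dx,\qquad \kappa(y)=\sum_{j<n:\ \lambda_j>y}\frac{\nu_j}{y\sqrt{1-y/\lambda_j}} .$$
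The measure $\xi$ gives mass one to each interval $[\lambda_{j+1},\lambda_j]$, and $\mathcal T(\rho)=\int_{\lambda_n}^\rho x\,d\xi\le1$. In particular,
$$\rho D(\rho)\le2\mathcal T(\rho)\le2\qquad(\rho\ge2\lambda_n).\tag{3.2}$$

Let $\omega_y$ be the arcsine law on $[0,y]$, with density $1/(\pi\sqrt{x(y-x)})$, and put
$$\mu_\rho=\int_\rho^\infty\omega_y\,\kappa(y)\,dy,\qquad K(\rho)=\int_\rho^\infty\kappa(y)\,dy,\qquad \Phi_\rho(z)=\int\log|z-x|\,d\mu_\rho(x).$$
We write $I(\mu_\rho)=\int\Phi_\rho\,d\mu_\rho$. The mass $K$ decreases continuously from $\infty$ to $0$ on $(0,\lambda_1]$.

The measure $\mu_\rho$ solves the equilibrium problem with constraint $\xi$. Writing such measures as mixtures of arcsine laws goes back to [2, 12]. We verify the properties we need directly.

**Lemma 3.2.** *Let $0<\rho<\lambda_1$, $L=\log(4/\rho)$, and $0<u\le1$.*

*(a) We have $\xi-\mu_\rho=\int_0^\rho\omega_y\kappa(y)\,dy$, a positive measure on $(0,\rho]$. If $\rho\ge2\lambda_n$, its first moment is $\mathcal E(\rho)+\lambda_nD(0)$.*

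*(b) We have $\xi([\rho,\lambda_1])\le K(\rho)\le LD(\rho)$ and*
$$K(\rho)-K(e^u\rho)\ge\max\{uD(e^u\rho),\ uK(\rho)/(2L)\}.$$

*(c) On $[0,1]$ the potential $\Phi_\rho$ is nondecreasing and nonpositive. On $[0,\rho]$ it equals a constant $F_\rho\ge-LK(\rho)$. For $x\ge e^{2u}\rho$ it satisfies $\Phi_\rho(x)-F_\rho\ge u^2K(\rho)/(2L)$.*

*(d) Every interval $J$ satisfies $\mu_\rho(J)\le K(\rho)\sqrt{|J|/\rho}$. For real $x$ and $\beta>0$,*
$$0\le\Phi_\rho(x+\mathrm i\beta)-\Phi_\rho(x)\le\pi K(\rho)\sqrt{\beta/\rho}.$$

*Proof.* (a) Apply the identity
$$\int_x^\lambda\frac{dy}{\pi y\sqrt{(y-x)(\lambda-y)}}=\frac1{\sqrt{x\lambda}}$$
to each term of $\kappa$. This shows that $\xi=\int_0^\infty\omega_y\kappa(y)\,dy$. Since $\omega_y$ has mean $y/2$, the first moment is
$$\sum_{j<n}\nu_j\lambda_j(1-s_j)=\sum_{j<n}\nu_j\frac{\min(\lambda_j,\rho)}{1+s_j}.$$

(b) Integration gives $K(\rho)=\sum_{\lambda_j>\rho}\nu_j\log\big((1+s_j)^2\lambda_j/\rho\big)$, which proves the first claim. Since $y\kappa(y)\ge D(y)$, the difference $K(\rho)-K(e^u\rho)$ is at least $uD(e^u\rho)\ge uK(e^u\rho)/L$. It is therefore at least $uK(\rho)/(L+u)$.

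(c) The potential of $\omega_y$ equals $\log(y/4)$ on $[0,y]$. For $x>y$ it exceeds this value by $2\operatorname{arcosh}\sqrt{x/y}\ge\log(x/y)$. Integrate over $y$, and for the last claim keep only $y\in[\rho,e^u\rho]$ and use (b). The potential is nonpositive because $\mu_\rho$ is supported in $[0,1]$.

(d) For $|J|\le y$ we have $\omega_y(J)\le\frac2\pi\arcsin\sqrt{|J|/y}\le\sqrt{|J|/y}$, and the first claim follows. Inserting it into
$$\Phi_\rho(x+\mathrm i\beta)-\Phi_\rho(x)=\int_0^\infty\mu_\rho([x-s,x+s])\frac{\beta^2\,ds}{s(s^2+\beta^2)}$$
gives the second. $\square$

## 4. The value of the error indicator

Fix $k=qb$, and define
$$K(\rho)=k,\qquad \mu=\mu_\rho,\qquad L=\log(4/\rho),\qquad \eta=b/k+\sqrt{\lambda_n/\rho},\qquad w=\lceil5\eta k\rceil .$$
Throughout this section we assume that $\eta\le1/(12L)$. Then $b\le w\le6\eta k\le k/(2L)$. Also $\log k\le2L$, by (3.2) and Lemma 3.2(b).

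### 4.1. Determinant bounds

We first show that the sets $S$ that matter in (2.1) are distributed like $\mu$. The argument is a quantitative block version of the energy method for discrete Coulomb gases, as in [9].

Let $\chi_S$ be the counting measure of $\{\lambda_j:j\in S\}$. Put $\beta=\rho/k^2$ and
$$I_\beta(\vartheta)=\iint\log|x-x'+\mathrm i\beta|\,d\vartheta(x)\,d\vartheta(x').$$
We use the identity $\frac12\log(1+x^2/\beta^2)=\int_0^\infty e^{-\beta s}(1-\cos xs)\,ds/s$. For a signed measure $\vartheta$ on $[0,1]$ of total mass zero, it gives
$$\|\vartheta\|^2:=-I_\beta(\vartheta)=\int_0^\infty e^{-\beta s}|\hat\vartheta(s)|^2\,\frac{ds}s,\qquad\hat\vartheta(s)=\int e^{\mathrm isx}d\vartheta(x).\tag{4.1}$$

**Lemma 4.1.** *With probability at least $1-e^{-10L}$,*
$$b\log\sum_S\det(\mathbf Y_S)^2e^{\|\chi_S-\mu\|^2/b}\le I(\mu)+O(bkL).$$

*Proof.* Consider a partition in (2.2). We have $\log V(S_l)^2\le I_\beta(\chi_{S_l})+q\log(1/\beta)$ and
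$$\sum_lI_\beta(\chi_{S_l})=\frac1bI_\beta(\chi_S)-\sum_l\|\chi_{S_l}-\chi_S/b\|^2\le\frac1bI_\beta(\chi_S).$$
Expanding around $\mu$ gives
$$I_\beta(\chi_S)=2\sum_{j\in S}\Phi_\rho(\lambda_j+\mathrm i\beta)-I_\beta(\mu)-\|\chi_S-\mu\|^2 .$$
Here $I_\beta(\mu)\ge I(\mu)$, and $\Phi_\rho(\lambda_j+\mathrm i\beta)\le\Phi_\rho(\lambda_j)+\pi$ by Lemma 3.2(d).

The function $\Phi_\rho-F_\rho$ is nondecreasing, is at most $kL$ on $[0,1]$, and vanishes on $[0,\rho]$. Since $\xi=\mu$ above $\rho$,
$$\sum_{j\in S}\Phi_\rho(\lambda_j)\le kF_\rho+\int(\Phi_\rho-F_\rho)\,d\xi+kL=I(\mu)+kL .$$
Combining these bounds yields
$$b\sum_l\log V(S_l)^2\le I(\mu)-\|\chi_S-\mu\|^2+O(bkL).$$

The Gaussian monomials in (2.2) are orthonormal, and there are at most $b^k$ of them. Moreover $\sum_S\prod_{j\in S}\lambda_j\le(\sum_j\lambda_j)^k=1$. The sum in the lemma thus has expectation at most $\exp(I(\mu)/b+O(kL))$, and Markov's inequality completes the proof. $\square$

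The matching lower bound includes a polynomial factor, which will let us examine a single singular value.

**Lemma 4.2.** *Fix $z\in[0,1]$ and an integer $0\le t\le q/2$. Define $\rho'$ by $K(\rho')=k':=k-bt$, and let*
$$\mathbf Y'=(\mathbf M-z\mathbf I)^t[\mathbf{AG},\dots,\mathbf M^{q-t-1}\mathbf{AG}].$$
*With probability at least $1-e^{-10L}$,*
$$b\log\det(\mathbf Y'^T\mathbf Y')\ge I(\mu_{\rho'})+2bt\,\Phi_{\rho'}(z)-O(wkL).$$

*Proof.* We exhibit one large minor.

*Choice of rows.* Let $\mu^+=\mu_{\rho^+}$ have mass $k'+w$, and let $\Phi^+$ be its potential. Lemma 3.2(b) gives $K(\rho/2)\ge k+k/(2L)\ge k+w$, so $\rho^+\ge\rho/2$.

Divide $(0,\lambda_1]$ from right to left into cells $J_i=(x_i,x_{i-1}]$ of $\mu^+$-mass one. By Lemma 3.2(d), each cell has length at least $4\gamma$, where $\gamma=\rho/(32k^2)$. The same bound gives $\mu^+([0,\lambda_n])\le3\eta k<w-1$. Hence the first $k'+1$ cells lie above $\lambda_n$. Each of them has $\xi$-mass at least one, and so contains an eigenvalue of $\mathbf M$. Let $y_i$ be an eigenvalue in $J_i$ closest to its midpoint. Then $y_i\ge4\gamma$, since another cell lies below $J_i$.

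We claim that $y_i-y_{i+1}\ge\gamma$. Otherwise every eigenvalue gap below $y_i$ is smaller than $\gamma$, so some eigenvalue lies within $\gamma/2$ of the midpoint of $J_{i+1}$. But $y_{i+1}$ lies within $\gamma$ of the endpoint $x_i$, which contradicts its choice.

Discard a point $y_i$ nearest to $z$. The remaining $k'$ points are at distance at least $\gamma/2$ from $z$. Identifying them with their row indices, call this set $S$, and deal its points cyclically, in decreasing order, into $S_1,\dots,S_b$.

*Size of the coefficient.* Let $X$ be a set of points $y_i$ whose cell indices differ pairwise by at least $d$. If $x\in[0,1]$ is at distance at least $\gamma/2$ from $X$, then
$$\sum_{y\in X}\log|x-y|\ge\Phi^+(x)/d+4\log(\gamma/2).\tag{4.2}$$
To see this, bound the terms of the two nearest points on each side of $x$ by $\log(\gamma/2)$. To every other $y\in X$ assign the $d$ cells next to its own on the side facing $x$. These cells lie between $x$ and $y$, so $d\log|x-y|$ is at least the integral of $\log|x-\cdot|$ over them with respect to $\mu^+$. The groups of cells are disjoint and the integrand is nonpositive everywhere, which proves (4.2).

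Apply (4.2) with $d=b$ to each $x\in S_l$ and $X=S_l\setminus\{x\}$, and with $d=1$ to $x=z$ and $X=S$. Since $\Phi^+(y_i)\ge\int_{J_{i+1}}\Phi^+d\mu^+$ and $\Phi^+\le0$, we also have $\sum_{y\in S}\Phi^+(y)\ge I(\mu^+)$. In the expansion of $\det\mathbf Y'_S$, our partition has a coefficient $\varphi$ with
$$\varphi^2=\prod_{y\in S}y(y-z)^{2t}\prod_lV(S_l)^2,$$
and therefore
$$b\log\varphi^2\ge I(\mu^+)+2bt\,\Phi^+(z)-O(bkL).$$

The measure $\mu^+-\mu_{\rho'}$ has mass $w$ and is a mixture of laws $\omega_y$ with $y\ge\rho/2$. Thus $\Phi^+\ge\Phi_{\rho'}-O(wL)$ on $[0,1]$, and
$$I(\mu^+)-I(\mu_{\rho'})=\int(\Phi^+-\Phi_{\rho'})\,d(\mu^++\mu_{\rho'})\ge-O(wkL).$$
So $b\log\varphi^2$ satisfies the bound in the lemma.

*Cancellation.* Let $Z_1,\dots,Z_{k'}$ be the entries of $\mathbf G$ in the monomial of our partition, and fix all other entries. The minor is affine in each $Z_i$. Let $f_i$ be its mixed derivative with respect to $Z_{i+1},\dots,Z_{k'}$. Then $f_0=\varphi$, $f_{k'}=\det\mathbf Y'_S$, and $f_i=Z_if_{i-1}+\tilde f_i$, where $f_{i-1}$ and $\tilde f_i$ do not involve $Z_i$.

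Consequently $|f_i|<\theta|f_{i-1}|$ has probability at most $\theta$. Taking $\theta=e^{-10L}/k$ gives $|\det\mathbf Y_S'|\ge|\varphi|e^{-O(kL)}$ with the required probability. The Cauchy–Binet formula completes the proof. $\square$

### 4.2. The process after $q$ iterations

The errors in these lemmas are small compared with $k^2$, but they are too large to detect the effect of one row. To show that every leading direction has converged, we amplify its effect by forcing a zero of order $t$ and afterwards divide that zero out.

**Theorem 4.3.** *For every $0<\delta\le1$ there is a constant $C_\delta$ with the following property. If $\eta\le1/(C_\delta L^4)$, then with probability at least $1-\rho^2$:*

*(i) $h_j\le\rho^{10}$ whenever $\lambda_j\ge e^\delta\rho$;*

*(ii) $|E_q-\mathcal E(\rho)|\le\delta\rho D(\rho)$;*

*(iii) for all $\theta\in[\rho/2,\rho]$,*
$$\sum_j(\lambda_j-\theta)_+h_j\ge\int(x-\theta)_+\,d(\xi-\mu)-\delta\rho D(\rho).$$

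*Proof.* We work on the events of Lemma 4.1 and of Lemma 4.2 with $t=0$, so that $\mathbf Y$ has full column rank. We also assume that $\|\mathbf{AG}\|_F\le H:=e^{6L}$. By Markov's inequality this fails with probability at most $e^{-10L}$.

*Part (i).* Fix $z=\lambda_j\ge e^\delta\rho$, and let $t$ satisfy $bt\le\delta k/(6L)$. Lemma 3.2(b) gives $\rho'\le e^{\delta/3}\rho$, so by Lemma 3.2(c),
$$\Phi_{\rho'}(z)-F_{\rho'}\ge\Gamma:=\delta^2k/(36L).$$
The positive measure $\mu-\mu_{\rho'}$ has mass $bt$ and is supported in $[0,\rho']$, where $\Phi_\rho\le\Phi_{\rho'}=F_{\rho'}$. Hence
$$I(\mu)-I(\mu_{\rho'})=\int(\Phi_\rho+\Phi_{\rho'})\,d(\mu-\mu_{\rho'})\le2btF_{\rho'}.$$
On the event of Lemma 4.2 for this $z$ and $t$, it follows that
$$b\log\frac{\det(\mathbf Y^T\mathbf Y)}{\det(\mathbf Y'^T\mathbf Y')}\le-2bt\Gamma+C_0wkL\tag{4.3}$$
for an absolute constant $C_0\ge1$.

Choose $t=\lceil C_0wkL/(b\Gamma)\rceil$. Then $bt=O(\eta kL^2/\delta^2)$, which is at most $\delta k/(6L)$ when $C_\delta$ is large. The right side of (4.3) is now at most $-bt\Gamma$.

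The range of $\mathbf Y$ consists of the vectors with entries $\sigma_i\mathbf g_i^T\mathbf p(\lambda_i)$, where
$$\mathbf p(x)=\sum_{l<q}\mathbf a_l(x-z)^l,\qquad\mathbf a_l\in\mathbb R^b .$$
Passing from powers of $x$ to powers of $x-z$ does not change Gram determinants. The ratio in (4.3) is therefore the determinant of the $bt\times bt$ Schur complement obtained by minimizing the squared norm of this vector over $\mathbf a_t,\dots,\mathbf a_{q-1}$. Its smallest eigenvalue is at most $e^{-\Gamma/b}$.

Write $N(\mathbf p)^2=\sum_{i\ne j}\lambda_i(\mathbf g_i^T\mathbf p(\lambda_i))^2$. We have found a polynomial $\mathbf p_0$ whose coefficients and seminorm satisfy
$$\sum_{l<t}\|\mathbf a_l\|_2^2=1,\qquad N(\mathbf p_0)\le e^{-\Gamma/(2b)}.$$

Let $\zeta$ be the minimum of $N(\mathbf p)$ over polynomials of degree less than $q$ with $\|\mathbf p(z)\|_2=1$. Constant polynomials show that $\zeta\le H$. We seek a much smaller upper bound, and may assume $\zeta>0$.

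All other eigenvalues are at distance at least $\gamma_j=\lambda_j-\lambda_{j+1}$ from $z$. Since $k\ge\xi([\rho,\lambda_j])\ge\delta/\Delta_j$, we have $\gamma_j\ge\rho\delta/(2k)$. Define recursively $\mathbf p_{l+1}=(\mathbf p_l-\mathbf a_l)/(x-z)$, so that $\mathbf p_l(z)=\mathbf a_l$. Then $\|\mathbf a_l\|_2\le N(\mathbf p_l)/\zeta$, and
$$N(\mathbf p_{l+1})\le\frac{N(\mathbf p_l)+H\|\mathbf a_l\|_2}{\gamma_j}\le Q\,N(\mathbf p_l),\qquad Q:=\frac{2H}{\gamma_j\zeta}\ge2 .$$
It follows that $\|\mathbf a_l\|_2\le\frac12Q^{l+1}N(\mathbf p_0)$. Summing over $l<t$ gives $1\le Q^tN(\mathbf p_0)$, and so
$$\zeta\le\frac{2H}{\gamma_j}\exp\Big(-\frac{\Gamma}{2bt}\Big).$$
The quotient $\Gamma/(bt)$ is at least an absolute constant times $\delta^4/(\eta L^3)\ge\delta^4C_\delta L$. Thus $\zeta\le e^{-20L}$ when $C_\delta$ is large.

A minimizer $\mathbf p$ for $\zeta$ can be chosen as a function of the rows other than $\mathbf g_j$. Then $\mathbf g_j^T\mathbf p(z)$ is standard normal, and has modulus at least $e^{-10L}$ except with probability $e^{-10L}$. Since $h_j$ is the squared distance from $\mathbf e_j$ to the range of $\mathbf Y$,
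$$h_j\le\frac{\zeta^2}{\lambda_j(\mathbf g_j^T\mathbf p(z))^2}\le\rho^{10}.$$
There are at most $1/\rho$ indices $j$ to consider, so the total failure probability is at most $(3+2/\rho)e^{-10L}\le\rho^2$.

*Parts (ii) and (iii).* Let $\bar\chi$ place mass $\mathbf P(j,j)$ at $\lambda_j$, and put $\vartheta=\bar\chi-\mu$. By (2.1), $\bar\chi$ is a weighted average of the measures $\chi_S$. Jensen's inequality and the two lemmas give $\|\vartheta\|^2=O(wkL)$.

For $x\ge0$ and $\theta\ge\rho/2$,
$$\min(x,\theta)=\theta-\frac2\pi\int_0^\infty\frac{1-\cos\theta s}{s^2}\cos(xs)\,ds .$$
Integrate this against $\vartheta$. For $s\le1/\beta$ use the Cauchy–Schwarz inequality and (4.1), and for $s>1/\beta$ use $|\hat\vartheta|\le2k$. The result is
$$\int\min(x,\theta)\,d\vartheta=O(\theta\|\vartheta\|+k\beta)=O(\theta k\sqrt{\eta L}).$$
By monotonicity, $\sum_j\min(\lambda_j,\theta)$ differs from $\int_{\lambda_n}^{\lambda_1}\min(x,\theta)\,d\xi$ by at most $\theta$. Using $k\le LD(\rho)$, we conclude that
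$$\sum_j\min(\lambda_j,\theta)h_j=\int\min(x,\theta)\,d(\xi-\mu)-\lambda_nD(0)+O\big(\theta D(\rho)\sqrt{\eta L^3}\big).\tag{4.4}$$

Take $\theta=e\rho$. By (i), the left side is within $\rho^{10}$ of $E_q$, and this difference is absorbed by the error term. Lemma 3.2(a) then gives (ii). For (iii), subtract (4.4) at $\theta$ from (4.4) at $\rho$, and note that $\min(x,\rho)-\min(x,\theta)\le(x-\theta)_+$, with equality on $[0,\rho]$. $\square$

## 5. Stopping tolerance

We can now compare the time at which the algorithm stops with the time at which the $r$-th direction converges.

**Theorem 5.1.** *For every $0<\epsilon\le1/2$ there are constants $C,a>0$ with the following property. Let $\mathbf A$ have log-convex singular values, let $r$ be the optimal rank for the tolerance $\tau$, and suppose that*
$$\frac br+\frac{\sigma_n}{\sigma_r}\le\frac1{C\Lambda^4},\qquad\Lambda=\log\frac{4\|\mathbf A\|_F^2}{\sigma_r^2}.\tag{5.1}$$
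*Then with probability at least $1-1/r$, the rank returned by `randUBV` with $\tau_{\rm stop}=c\tau$ satisfies*

*(a) $\hat r\le r+1$ for all $0<c\le c_*-\epsilon$;*

*(b) $\hat r\ge r+a\tau^2/\sigma_r^2\ge r+ar/(3\Lambda)$ for all $c_*+\epsilon\le c\le1$.*

*Proof.* Write $\lambda=\lambda_r$ and $\mathcal T=\mathcal T(\lambda)$. We choose a small $u\le\epsilon^2/256$, then a small $\delta\le u/2$, and then a large $C$, all depending only on $\epsilon$.

Lemma 3.2(b) and (3.2) give
$$\frac{r-1}\Lambda\le D(\lambda)\le\frac{2\mathcal T}\lambda,\qquad D(\lambda/2)\le\frac{4\mathcal T}\lambda.\tag{5.2}$$
Both $\mathcal T$ and $\tau^2$ lie in $[T_r,T_r+\lambda]$. Hence $\tau^2=(1+O(\Lambda/r))\mathcal T$, and $\tau^2/\lambda\ge r/(3\Lambda)$.

Suppose that $|\log(\rho/\lambda)|\le3u$. In passing from $\mathcal E(\lambda)$ to $\mathcal E(\rho)$, only the terms with $\lambda_j>\lambda/2$ change, and each changes by $O(\nu_j\lambda\sqrt u)$. By (5.2), $\mathcal E(\rho)=(c_*^2+O(\sqrt u))\mathcal T$ and $\rho D(\rho)\le8\mathcal T$. Whenever the conclusions of Theorem 4.3 hold for such a $\rho$, we therefore have
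$$|E_q-c_*^2\tau^2|=O(\sqrt u+\delta+\Lambda/r)\,\tau^2<\tfrac12\epsilon\tau^2.\tag{5.3}$$
We will apply that theorem at most twice. Since $\rho\le2\lambda\le2/r$, the total failure probability is at most $8/r^2\le1/r$.

*Part (a).* By Lemma 3.2(b), (5.1), and (5.2),
$$K(e^{-2u}\lambda)-K(e^{-u}\lambda)\ge uD(\lambda)\ge b .$$
So some multiple $k=qb$ has $\rho\in[e^{-2u}\lambda,e^{-u}\lambda]$. Here $k\ge r-1$ and $L\le2\Lambda$, so (5.1) implies the hypothesis of Theorem 4.3.

Since $c_*\ge1/2$, (5.3) gives $E_q>(c_*-\epsilon)^2\tau^2$. Thus the algorithm has not yet stopped.

Next, $\Delta_r\le\Delta_{r-1}=1/D(\lambda)\le u/2$, so $\lambda_{r+1}\ge e^\delta\rho$. Theorem 4.3(i) and Lemma 2.1 now give
$$T_{r+1}(\mathbf P)\le T_{r+1}+\rho^{10}\le T_r<\tau^2 .$$
Further iterations preserve this inequality.

*Part (b).* We may assume that $c_*\le1-\epsilon$. With $s_j$ evaluated at $\lambda$,
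$$\lambda\sum_{j<r}\frac{\nu_js_j}{1+s_j}=(1-c_*^2)\mathcal T\ge\epsilon\mathcal T .$$
By (5.2), the terms with $s_j\le\epsilon/8$ contribute at most $\epsilon\mathcal T/2$. The others have $s_j/(1+s_j)\le1/2$ and $\lambda_j>e^{4u}\lambda$. Therefore
$$D(e^{4u}\lambda)\ge\epsilon\mathcal T/\lambda\ge\epsilon D(\lambda)/2.\tag{5.4}$$

As in part (a), it follows that some multiple $k=qb$ has $\rho\in[e^{2u}\lambda,e^{3u}\lambda]$. By Lemma 3.2(b) and (5.4), $k\ge u\epsilon D(\lambda)/2$. Hence
$$r-1=\xi([\lambda,\lambda_1])\le k+3uD(\lambda)\le7k/\epsilon,$$
and Theorem 4.3 applies again. Now (5.3) gives $E_q<(c_*+\epsilon)^2\tau^2$, so the algorithm stops no later than iteration $q$.

By scaling, there is $\psi=\psi(u)>0$ such that $\int(x-\lambda)_+\,d\omega_y\ge\psi\lambda$ for all $y\ge e^u\lambda$. Lemma 3.2(a,b) and (5.4) yield
$$\int(x-\lambda)_+\,d(\xi-\mu_\rho)\ge\psi\lambda\big(K(e^u\lambda)-K(e^{2u}\lambda)\big)\ge\psi u\epsilon\mathcal T .$$
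By Theorem 4.3(iii) and Lemma 2.1,
$$T_r(\mathbf P)\ge\tau^2-\lambda+(\psi u\epsilon-8\delta)\mathcal T\ge(1+a)\tau^2,\qquad a:=\psi u\epsilon/2 .$$
The same bound holds at all earlier iterations. Each additional unit of rank reduces the squared error by at most $\lambda$, so $\hat r\ge r+a\tau^2/\lambda$. $\square$

The extra unit in (a) is needed only for tolerances very close to an optimal error. The proof gives $\hat r=r$ whenever $\tau^2>T_r+\lambda_r^{10}$, in the scaling $\|\mathbf A\|_F=1$.

Combining the theorem with (3.1) gives a choice of ratio that does not require computing $c_*$.

**Corollary 5.2.** *For every $0<c<1/\sqrt2$ there is a constant $C$ such that, for every matrix with log-convex singular values satisfying (5.1), `randUBV` with $\tau_{\rm stop}=c\tau$ returns $\hat r\le r+1$ with probability at least $1-1/r$.*

## 6. Examples

Here we evaluate the critical ratio for the smooth decay profiles used in [6], and then give two settings in which no fixed ratio suffices. We drop the normalization of $\mathbf A$, and implied constants may depend on the fixed parameters of each example.

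### 6.1. Geometric decay

Let $\sigma_j=e^{-j/N}$ with $n=N^2$ and $b\le N^{0.99}$, and let $\tau=\tau_0\|\mathbf A\|_F$ for a fixed $\tau_0\in(0,1)$. As $N\to\infty$ we have $r\sim N\log(1/\tau_0)$ and $\Lambda=O(\log N)$, so (5.1) holds. Only $\nu_1$ is nonzero, and $\lambda_r/\lambda_1\to\tau_0^2$. Hence
$$c_*^2\to\frac1{1+\sqrt{1-\tau_0^2}} .$$

Given $c\in(1/\sqrt2,1]$, choose $\tau_0$ so that this limit is below $c^2$. Since $\tau^2/\sigma_r^2\sim N/2$, Theorem 5.1(b) shows that $\hat r$ exceeds $r$ by a fixed percentage with probability tending to one. The constant in Corollary 5.2 is therefore the best possible.

### 6.2. Power-law decay

Let $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$, and let $r\to\infty$ with $b\le r^{0.99}$ and $n\ge r^{1.01}$. Again (5.1) holds. We have $\nu_j\to1/(2\alpha)$ and $\mathcal T(\lambda_r)\sim r\lambda_r/(2\alpha-1)$. With $s=\sqrt{1-x^{2\alpha}}$, passing from Riemann sums to integrals gives
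$$c_*^2\to c_\alpha^2:=1-\frac{2\alpha-1}{2\alpha}\int_0^1\frac{s\,dx}{1+s}=\frac12\int_0^1\frac{dx}{\sqrt{1-x^{2\alpha}}}.$$
For the last equality, write $1/(1+s)=(1-s)x^{-2\alpha}$ and integrate by parts. Similarly,
$$\frac{K(\lambda_r)}r\to\frac1{2\alpha}\int_0^1\log\frac{1+s}{1-s}\,dx=2c_\alpha^2 .$$

Applying these limits at indices proportional to $r$, Theorem 4.3(ii) and the monotonicity of $E_q$ also give the cost. For fixed $c$, the number of columns at termination satisfies
$$k/r\to2c_\alpha^2\,(c_\alpha/c)^{2/(2\alpha-1)}\quad\text{in probability.}$$

| Spectrum | Critical ratio $c_\alpha$ | $k/r$ at $c=1$ | $k/r$ at $c=c_\alpha$ |
|---|---|---|---|
| $1/j$ | $\sqrt\pi/2\approx0.886$ | $\pi^2/8\approx1.23$ | $\pi/2\approx1.57$ |
| $1/j^2$ | $0.810$ | $1.14$ | $1.31$ |

For comparison, the image experiment in [6] reached a nearly optimal rank at $c=0.9$ with $k/r=600/388\approx1.55$. The resemblance to the first row is only suggestive, since we have not checked our hypotheses for that matrix.

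### 6.3. Subspace iteration

Suppose instead that $\mathbf P$ projects onto the range of $(\mathbf{AA}^T)^p\mathbf{AG}$, where the Gaussian matrix $\mathbf G$ gains $b\le r$ columns per iteration. The stopping and truncation rules are unchanged.

**Proposition 6.1.** *Fix $\alpha>1/2$, an integer $p\ge0$, and $c\in(0,1]$, and let $\sigma_j=j^{-\alpha}$. There is $a>0$ such that, when $r$ and $n/r$ are large, subspace iteration returns $\hat r\ge(1+a)r$ with probability at least $0.9$.*

*Proof.* Let $\mathbf G$ have $k$ columns, and put $d=2p+1$ and $i=\lfloor k/2\rfloor$. By [5, Thm. 10.5],
$$\mathbb E\|(\mathbf I-\mathbf P)\mathbf A^d\|_F\le\Big(1+\frac i{k-i-1}\Big)^{1/2}\Big(\sum_{j>i}\lambda_j^d\Big)^{1/2}.$$
So $\sum_jh_j\lambda_j^d=O(k^{1-2\alpha d})$ with probability at least $0.95$. Hölder's inequality then gives
$$\sum_jh_j\lambda_j\le k^{1-1/d}\Big(\sum_jh_j\lambda_j^d\Big)^{1/d}+T_k=O(k^{1-2\alpha}).$$
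Fix a multiple $k$ of $b$ with $r\le k=O(r)$ for which this bound is below $c^2\tau^2$. On this event the algorithm stops with at most $k$ columns.

The Sherman–Morrison formula gives
$$h_j=(1+\lambda_j^d\,\mathbf g_j^T\mathbf H_j^{-1}\mathbf g_j)^{-1},\qquad \mathbf H_j=\sum_{l\ne j}\lambda_l^d\,\mathbf g_l\mathbf g_l^T .$$
A $4k\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt k/2$, except with probability $e^{-k/8}$ [4, Thm. II.13]. Apply this to rows $k+1,\dots,5k$. With probability tending to one, all $j\le r$ satisfy $\mathbf H_j\succeq\frac k4\lambda_{5k}^d\mathbf I$ and $\|\mathbf g_j\|_2^2\le2k$.

Hence $h_j$ is bounded below by a positive constant for $r/4\le j\le r/2$. By Lemma 2.1, $T_r(\mathbf P)-T_r$ is at least a constant times $r\lambda_r$, and the claim follows as in Theorem 5.1(b). $\square$

Thus no fixed number of power iterations and no fixed ratio reproduce the behavior of `randUBV` on these matrices.

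### 6.4. Repeated singular values

Some assumption on the spectrum is necessary in Theorem 5.1.

**Proposition 6.2.** *For every $b$ and $c\in(0,1]$ there are problems with $r=b+1$ on which `randUBV` almost surely returns an arbitrarily large rank.*

*Proof.* Put $T=2/c^2$, and let $N>2T$ be a multiple of $b$. Let $\mathbf M$ have the eigenvalue $1$ with multiplicity $b+1$, along with $N$ distinct positive eigenvalues that sum to $T$ and do not exceed $2T/N$. For $\tau^2=T+1/2$ we have $r=b+1$.

The leading eigenspace contains a unit vector $\mathbf v$ with $\mathbf v^T\mathbf G=0$. For $q=1+N/b$, (2.2) shows that $\mathbf Y$ almost surely has full column rank. Its range is then $\mathbf v^\perp$, so $E_q=1<c^2\tau^2$.

The algorithm therefore stops with $\mathbf{Pv}=0$. At most $b$ squared singular values of $\mathbf{PA}$ exceed $2T/N$, and none exceeds $1$. The retained ones must sum to more than $b+1/2$, so $\hat r>b+c^2N/8$. $\square$

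## 7. Conclusions

For log-convex spectra, the rank returned by `randUBV` changes character at an explicit value of $\tau_{\rm stop}/\tau$. Tightening the stopping tolerance further below this value can save at most one unit of rank. Any fixed ratio below $1/\sqrt2$ is safe under (5.1), and slower power-law decay permits ratios closer to one.

Several questions remain open. We have not made the constant in (5.1) explicit or run numerical experiments, so we do not know how early the threshold becomes visible. The proof uses log-convexity both to make $\kappa$ nonnegative and to control the gaps, and it would be useful to cover spectra that satisfy it only approximately. Finally, the example in Proposition 6.2 relies on exact arithmetic. Since roundoff eventually reveals repeated singular values, a weaker rank guarantee may hold for all matrices in finite precision.
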